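# Local Voting and the Limits of Supermajority Stability in Continuous Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A collective decision will not last if nearly the whole electorate can agree on a replacement. For voters with continuous concave utilities on a compact convex subset of $\mathbb R^M$, Greenberg's theorem gives an outcome that no alternative can beat with more than an $M/(M+1)$ share of the vote. We determine how much of this stability can be reached efficiently, for concave utilities that are 1-Lipschitz on a set of unit diameter. The *$\delta$-instability* of an outcome is the largest gain that a single alternative offers to more than a $1-\delta$ fraction of the voters.

We first give a variant of Iterative Local Voting whose output has expected $\delta$-instability $O(\delta)$ for every such population. It samples $\mathrm{poly}(M,1/\delta)$ voters, and each truthfully reports one local move.

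We then show that this exponent is optimal in high dimension, even with full access to cardinal utilities. Fix $\eta\in(0,1)$ and consider $n$ voters in dimension $M\le n^\eta$. It is PPAD-complete to find an outcome against which no alternative offers a gain above $n^{-1-\eta}$ to *all voters but one*. The task also requires $2^{n^{\Omega(1)}}$ value and gradient queries.

## 1 Introduction

Budgets, tax schedules and similar decisions are points in a high-dimensional space, and voters cannot be expected to describe their preferences over all of it. Garg, Kamble, Goel, Marn and Munagala [10] proposed Iterative Local Voting (ILV), in which each sampled voter only moves the current proposal within a small ball. They proved convergence for several structured families of utilities. They closed with a broader agenda: to find out how far such limited feedback restricts the quality of the outcome, and to design mechanisms that reach the limit.

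We take up this question for arbitrary concave utilities. Ordinal feedback cannot identify the welfare optimum in that generality, so we use the classical test of spatial voting: an outcome should survive a vote against any amendment. Under simple majority there is usually no such outcome [15]. Under a large supermajority there always is. Greenberg [11] proved that in a finite electorate with continuous convex preferences on a compact convex $\mathcal X\subset\mathbb R^M$, some outcome survives under every quota above $M/(M+1)$. In particular, once $n\ge M+2$, some outcome cannot be overturned by $n-1$ of the $n$ voters. The proof is a fixed point argument and gives no procedure.

Let $f_v$ be the utility of voter $v$.

**Definition 1 (Stability).** A point $x\in\mathcal X$ is *$(\varepsilon,\delta)$-stable* if
$$\Pr_v\,[f_v(y)>f_v(x)+\varepsilon]\le 1-\delta\qquad\text{for every }y\in\mathcal X .$$
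Its *instability* $\varepsilon_\delta(x)$ is the least $\varepsilon\ge0$ for which this holds.

A local query shows a voter a point $p$ and an $\mathcal L^2$ radius $r$, and she answers with a move $m$. We allow both response models of [10], in any mixture.

- **Model A:** $m$ maximizes $f_v(p+m)$ subject to $\|m\|_2\le r$.
- **Model B:** $m=rg/\|g\|_2$ for a supergradient $g$ of $f_v$ at $p$, with $m=0$ if $g=0$.

ILV adds up the moves. Algorithm 1 collects them in batches and takes the step that maximizes the *product* of the voters' apparent gains. A small budget of fictitious subsidies $\sigma_i$ prevents a few dissenters from blocking the step. Below, $\|\cdot\|_*$ is dual to the norm in which utilities are Lipschitz.

> **Algorithm 1: Local voting with a subsidized Nash step**
>
> *Inputs:* $x_0\in\mathcal X$ and $\delta\in(0,1)$. Put $r=\delta/(4M)$, $B=\lceil M^2/\delta^2\rceil$, $\gamma=\delta r/M$ and $T=\lceil 1/(\gamma\delta)\rceil$.
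>
> For $t=0,\dots,T-1$:
>
> - For $i=1,\dots,B$, sample a voter $v_i$ and a uniform $u_i\in[-r,r]^M$. Elicit her move $m_i$ from $x_t+u_i$ with radius $r$. Set $a_i=m_i/\|m_i\|_*$, or $a_i=0$ if $m_i=0$.
> - Maximize $\sum_i\log(\langle a_i,z-x_t\rangle+\sigma_i)$, to within $B/8$, over $z\in\mathcal X$ and $\sigma\ge0$ with $\sum_i\sigma_i\le4\delta B$.
> - Set $x_{t+1}=x_t+\gamma(z-x_t)$.
>
> *Output:* $x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

### 1.1 Contributions

The results concern concave utilities that are 1-Lipschitz on a domain of unit diameter.

- **A guarantee for all such utilities.** Algorithm 1 has expected instability at most $28\delta$ in every dimension. It needs no common norm, decomposability or differentiability.
- **Greenberg's outcome is intractable, even approximately.** It is PPAD-complete to find an outcome that $n-1$ of the $n$ voters would not jointly replace, up to an inverse polynomial margin. This holds when $n$ is an arbitrarily large power of $M$, although $M+2$ voters suffice for existence.
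- **A sharp threshold.** Instability $\delta^{1+\eta}$ is PPAD-hard to achieve for every $\eta>0$. Thus one ordinal question per voter gives the best exponent available to any polynomial-time procedure, unless PPAD is tractable. In the query model the lower bound is unconditional.

Section 2 reviews related work, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2 Related Work

**Iterative local voting.** Adding normalized gradients goes back to Hylland and Zeckhauser [14], and the rest points are called directional equilibria [3]. The convergence theorems in [1, 10] require a common quadratic form, a matching norm, weighted Euclidean utilities, or decomposability. Gupta et al. [12] study bargaining from direction queries when ideal points are also available.

**Product rules for choosing a direction.** Maximizing a product of directional gains is the idea of Ehtamo, Kettunen and Hämäläinen [6], and it also appears in multi-task learning [16]. Those methods follow unanimous improvements and aim at Pareto optimality. Algorithm 1 adds the subsidies, which let it pass over a small minority, and works with sampled voters.

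**The supermajority core.** Efficient methods are known for special preferences. With Euclidean preferences, stable outcomes are centerpoints of the ideal points, and $\varepsilon=0$ with $\delta=\Omega(1/M^2)$ is achievable in randomized polynomial time [4]. If the ideal points also have a log-concave density, their mean achieves $\delta=1/e$ [2]. Our lower bound rules out any inverse polynomial guarantee of this kind for general concave utilities. Pyne and Verma [18] prove hardness for the proportional core of public budgeting, a different notion in which a coalition controls only its share of the budget. Their proof uses the PCP conjecture for PPAD, which we do not need.

**Hard fixed point problems.** PPAD is due to Papadimitriou [17]. Our Lemma 1 is a smooth, $\mathcal L^\infty$-Lipschitz variant of Rubinstein's construction [19], which combines error-correcting codes with the path embedding of Hirsch, Papadimitriou and Vavasis [13]. Lemma 2 is a form of approximate Sperner hardness. Gao et al. [9] show that finding three colors is hard at a precision exponentially small in the number of colors $R$. We need polynomial precision, and obtain it for $R^\alpha$ colors.

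## 3 Stability Analysis

Let $\|\cdot\|$ be an $\mathcal L^q$ norm, $1\le q\le\infty$. We assume the following.

- **C₁** The set $\mathcal X\subset\mathbb R^M$ is nonempty, compact and convex, with diameter at most 1.
- **C₂** Each $f_v$ is concave and 1-Lipschitz on the points within distance 1 of $\mathcal X$.
- **C₃** Voters are sampled independently from a fixed distribution, which is uniform for a finite electorate.

The welfare maximizer is a useful benchmark. No amendment has positive average gain against it, and no voter can lose more than 1. Its instability is therefore at most $\delta/(1-\delta)$.

| Procedure | Information | Instability $\varepsilon_\delta$ |
|---|---|---|
| Unlimited computation | Full preferences | $0$ for $\delta\le 1/(M+1)$ [11] |
| Welfare maximization | Cardinal utilities | At most $\delta/(1-\delta)$ |
| Algorithm 1 | One local move per voter | At most $28\delta$ in expectation (Thm 1) |
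| Any efficient procedure | Cardinal utilities | $\delta^{1+\eta}$ is PPAD-hard (Thm 2) |

*Table 1: Summary of stability results for finite electorates.*

### 3.1 What Local Voting Achieves

**Theorem 1.** *Suppose that C₁–C₃ hold and each voter follows Model A or Model B. Algorithm 1 asks one question of each of $O(M^4/\delta^5)$ sampled voters, and its output $x$ satisfies $\mathbb E[\varepsilon_\delta(x)]\le28\delta$.*

Each round is a concave program, so the running time is polynomial when $\mathcal X$ is an explicitly given polytope.

The proof uses a smoothed social welfare as a potential, although the algorithm never observes it. A move reveals the direction of a gradient but not its length. Rescaling the factors of a product does not change its maximizer, so the Nash step does well for all possible lengths at once. We show that it raises welfare at rate $\varepsilon_\delta(x_t)/4-O(\delta)$. Since welfare is bounded, the average iterate has instability $O(\delta)$.

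### 3.2 What No Efficient Procedure Achieves

Now let $\mathcal X=[0,1]^M$ and $q=\infty$. In the computational problem, utilities are promised to satisfy C₂. They are given by algorithms that evaluate them to any requested number of bits in polynomial time. In the query problem, they are accessed through exact values and gradients.

**Theorem 2.** *Fix $\eta\in(0,1)$. Given $n$ voters satisfying C₂ in dimension $M\le n^\eta$, it is PPAD-hard to find $x\in\mathcal X$ for which no $y\in\mathcal X$ satisfies*
$$f_v(y)>f_v(x)+n^{-1-\eta}\qquad\text{for at least }n-1\text{ voters }v .$$
*Any randomized algorithm that finds such a point with probability at least $1/2$ needs $2^{n^{\Omega(1)}}$ queries. Both statements hold for twice continuously differentiable utilities.*

A Model B response is determined by a gradient. The query bound therefore also bounds the number of such voters that any local voting scheme must consult.

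The basic component of the construction has $R$ types of voters with ideal points $e_1,\dots,e_R$. At any point, one can please all types but one by moving away from a type that is nearly best off. We call a few types *active*, including the one to be sacrificed, and make activity depend smoothly on the point. Sperner's lemma forces many types to be active somewhere. We arrange for this to happen only at points that encode a solution to a PPAD problem.

We then stack such components in layers. A voter cares about the next layer only while she is active in the current one. Inactive voters therefore keep their gains, while sacrificed voters are compensated in the next layer at the expense of a still smaller group. Each layer multiplies the fraction of losers by a small factor and only adds to the dimension. A last block of coordinates reduces the losers to one voter.

**Proposition 1.** *For $n\ge M+3$ and rational $\varepsilon\in(0,1)$, finding a point against which no alternative gives more than $\varepsilon$ to $n-1$ voters reduces to a problem in PPAD. The promise problem of Theorem 2 is therefore PPAD-complete.*

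With more layers, even an exponentially small blocking minority is out of reach.

**Proposition 2.** *Fix $\eta\in(0,1)$. Allow exponentially many voters, with one polynomial-time algorithm that evaluates $f_v$ from the name $v$. Then finding a $(2^{-M},2^{-M^{1-\eta}})$-stable point is PPAD-hard.*

### 3.3 The Threshold

**Corollary 1.** *Let $\mathcal X=[0,1]^M$, $q=\infty$, $\delta=M^{-a}$ and $\varepsilon=M^{-b}$, for constants $a>1$ and $b>0$. Assume C₂ and C₃.*

1. *If $b<a$, Algorithm 1 finds an $(\varepsilon,\delta)$-stable point in polynomial time, with probability at least $1-28M^{b-a}$.*
2. *If $b>a$, finding such a point is PPAD-hard and takes $2^{M^{\Omega(1)}}$ queries.*

In both regimes, every finite electorate has a $(0,\delta)$-stable point once $M$ is large.

## 4 Conclusion

For concave Lipschitz utilities in high dimension, supermajority stability is limited by computation. Restricting each voter to one local move costs nothing further in the exponent.

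Theorem 1 concerns a random iterate and truthful voters. It does not assert that the trajectory converges, and its number of voters has not been optimized. The hard instances have growing dimension and elaborate utilities. The complexity in fixed dimension, and at the boundary $a=b$, is not settled here.

## Appendix A Proofs

### A.1 Known Results

**End-of-Line** [17]. Circuits describe a directed graph on $\{0,1\}^\nu$ with in-degrees and out-degrees at most 1. A source $o$ of degree 1 is given. A *solution* is any other vertex of total degree 1. Finding one is PPAD-complete.

Finding a solution also takes $\Omega(2^\nu)$ randomized queries for the neighbors of a vertex. To see this, take a uniformly random Hamiltonian path from $o$. After $k$ unsuccessful queries, the known edges form at least $2^\nu-2k$ fragments, and all but the first are in uniformly random order. The next guess succeeds with probability at most $1/(2^\nu-2k-1)$.

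**Codes** [8]. For constants $\beta,\theta>0$ there is a polynomial-time map $E:\{0,1\}^\nu\to\{\pm1\}^N$, with $N=\mathrm{poly}(\nu)$ a power of two, such that $|\langle E(u),E(u')\rangle|\le\beta N$ for $u\ne u'$. Given $x\in\{\pm1\}^N$, all $u$ with $\langle x,E(u)\rangle\ge\theta N/4$ can be listed in polynomial time. Reed–Solomon codes concatenated with Hadamard codes have these properties.

**Extractors** [20]. For constants $\alpha,\epsilon\in(0,1)$ there is a polynomial-time strong extractor on $b$ bits with min-entropy $\alpha b$, error $\epsilon$, at least $\alpha b/2$ output bits, and $K=O(b)$ possible seeds. We use the following consequence, which survives truncation of the output. For every set of at least $2^{\alpha b}$ inputs, some seed maps the set onto at least a $1-\epsilon$ fraction of the outputs.

**Approximate fixed points** [7]. For a polynomially computable and polynomially continuous map $H$ from the cube to itself, finding $x$ with $\|H(x)-x\|_\infty\le\epsilon$ is in PPAD. Evaluation of $H$ to arbitrary precision suffices, by interpolating on a fine grid.

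### A.2 Proof of Theorem 1

Assume $\delta\le1/16$, since otherwise $\varepsilon_\delta\le1\le28\delta$.

**A potential.** Let $\tilde f_v=f_v$ for a Model B voter, and $\tilde f_v(p)=\max_{\|e\|_2\le r}f_v(p+e)$ for a Model A voter. In both cases $\tilde f_v$ is concave and 1-Lipschitz, and
$$|\tilde f_v(x+u)-f_v(x)|\le2Mr=\delta/2\qquad(x\in\mathcal X,\ u\in[-r,r]^M).\tag{1}$$

Some nonnegative multiple of the move $m$ is a supergradient of $\tilde f_v$ at the queried point $p$. This is immediate in Model B. In Model A, the optimality conditions give a supergradient $g$ of $f_v$ at $p+m$ that is a nonnegative multiple of $m$ and satisfies $\langle g,e-m\rangle\le0$ for $\|e\|_2\le r$. Hence $f_v(p'+e)\le\tilde f_v(p)+\langle g,p'-p\rangle$, and we maximize over $e$.

Concave functions are differentiable almost everywhere. So, almost surely,
$$g_i:=\nabla\tilde f_{v_i}(x_t+u_i)=\kappa_ia_i\qquad\text{for some }\kappa_i\in[0,1].$$

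Following the usual randomized smoothing argument [5], let $F(x)=\mathbb E_{v,u}\tilde f_v(x+u)$. This function varies by at most 1 on $\mathcal X$, and $\mathbb E[g_i\mid x_t]=\nabla F(x_t)$. If $\|h\|\le1$, shifting $u$ by $sh$ changes its law by at most $sM/(2r)$ in total variation. Thus $|\langle\nabla F(x+sh)-\nabla F(x),h\rangle|\le sM/r$. Integrating over $s\in[0,\gamma]$ gives
$$F(x+\gamma h)-F(x)\ge\gamma\big(\langle\nabla F(x),h\rangle-\delta/2\big).\tag{2}$$

**One round.** Condition on $x_t=x$ and write $\varepsilon=\varepsilon_\delta(x)$. Let $(z,\sigma)$ be the computed solution, $h=z-x$ and $w_i=\langle a_i,h\rangle+\sigma_i>0$. Then
$$\frac1B\sum_i\langle g_i,h\rangle\ge\frac1B\sum_i\kappa_iw_i-4\delta.\tag{3}$$
We claim that $\mathbb E\big[\frac1B\sum_i\kappa_iw_i\big]\ge(\varepsilon-2\delta)/4$. The sum is nonnegative, so we may assume $\varepsilon>2\delta$.

Since $x$ is not $(\varepsilon-\delta,\delta)$-stable, some $y$ gives a gain above $\varepsilon-\delta$ to more than a $1-\delta$ fraction of the voters. Let $I$ index those voters in the batch. By Markov's inequality, $|I|\ge(1-2\delta)B$ with probability at least $1/2$. Assume this event, and put $s_i=\langle a_i,y-x\rangle\in[-1,1]$. Concavity and (1) give
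$$\kappa_is_i\ge\varepsilon-2\delta>0\qquad(i\in I).$$

The point $y$, with subsidy 2 for each $i\notin I$, is feasible and has value at least $\sum_{i\in I}\log s_i$. Also $\log w_i\le w_i-1\le\sigma_i$ for $i\notin I$. Approximate optimality therefore gives $\sum_{i\in I}\log(w_i/s_i)\ge-4\delta B-B/8$. Consequently,
$$\sum_i\kappa_iw_i\ge(\varepsilon-2\delta)\sum_{i\in I}\frac{w_i}{s_i}\ge(\varepsilon-2\delta)\sum_{i\in I}\Big(1+\log\frac{w_i}{s_i}\Big)\ge(\varepsilon-2\delta)\Big(\frac78-6\delta\Big)B .$$
Since $7/8-6\delta\ge1/2$, the claim follows.

**Summing over rounds.** The coordinates of $g_i$ and $h$ lie in $[-1,1]$. Replacing the left side of (3) by $\langle\nabla F(x),h\rangle$ thus costs, in expectation, at most
$$\mathbb E\Big\|\frac1B\sum_ig_i-\nabla F(x)\Big\|_1\le M/\sqrt B\le\delta .$$
Together with (2), this yields
$$\mathbb E[F(x_{t+1})-F(x_t)]\ge\gamma\big(\mathbb E[\varepsilon_\delta(x_t)]/4-6\delta\big).$$
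Sum over $t$ and use $1/(\gamma T)\le\delta$. The average of $\mathbb E[\varepsilon_\delta(x_t)]$ is at most $28\delta$. ∎

### A.3 Proof of Theorem 2

Fix an End-of-Line instance, padded so that $\nu$ is large. We use the following terms.

- *Smooth* means twice continuously differentiable. All cutoff functions are fixed smooth piecewise polynomials.
- A map $g$ has *derivatives bounded by $\Lambda$* if $\|Dg[h]\|_\infty\le\Lambda$ and $\|D^2g[h,h']\|_\infty\le\Lambda$ whenever $\|h\|_\infty,\|h'\|_\infty\le1$.
- A map is *efficient* if it can be evaluated to any precision in polynomial time, and $\mathrm{poly}(\nu)$ graph queries determine its exact value and derivative at a point.
- A point *reveals a solution* if a fixed decoding procedure extracts a solution from it, using polynomial time and $\mathrm{poly}(\nu)$ graph queries.

The next three lemmas are proved in Section A.5. The first is used only to prove the second.

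**Lemma 1.** *There are an absolute constant $c\in(0,1/2)$, a power of two $N=\mathrm{poly}(\nu)$, and an efficient smooth map $\tau:[-2,2]^N\to[-1,1]^N$ with derivatives bounded by an absolute constant, such that the following holds. Unless $x$ reveals a solution, $|x_j-\tau_j(x)|\ge c$ for at least $cN$ indices $j$.*

**Lemma 2.** *For each $\alpha\in(0,1)$ there are a constant $C\ge1$, an integer $R$ with $\nu\le R\le\mathrm{poly}(\nu)$, and an efficient smooth map $\psi:\mathbb R^R\to[0,1]^R$ with derivatives bounded by $R^C$, such that for every $\xi$:*

*(a) some index $i^*(\xi)$ has $\psi_{i^*}(\xi)=1$ and $\xi_{i^*}\ge\max_i\xi_i-1/(4R)$;*

*(b) unless $\xi$ reveals a solution, at most $R^\alpha$ coordinates of $\psi(\xi)$ are nonzero.*

**Lemma 3.** *Let $\xi\in[0,1]^k$, $\xi_{i^*}\ge\max_i\xi_i-1/(4k)$ and $0<t\le1/(4k)$. One can move $\xi$ within the cube, by at most $t$ in each coordinate, so that $\|\xi-e_i\|_2^2$ falls by at least $t/(4k)$ for every $i\ne i^*$ and rises by at most $2t$ for $i=i^*$.*

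**Parameters.** Apply Lemma 2 with $\alpha=\eta/10$. Set
$$L=\lceil2/\eta\rceil,\qquad D=\lceil24(C+1)/\eta\rceil,\qquad\Lambda=R^{2C+2},\qquad\mu=\Lambda^{-4}.$$
We may assume $R\ge100D^2$, so that $\Lambda\ge100RD$. A *type* is a string in $[R]^D$. A voter is a sequence $v=(v^1,\dots,v^L)$ of types, so $n=R^{LD}$.

**Coordinates.** An outcome is $x=(x^1,\dots,x^L,z)$. Each *layer* $x^j$ has one block $x^{j,p}\in[0,1]^R$ for every string $p$ over $[R]$ of length less than $D$. For a type $a$, write $a_{<i}=(a_1,\dots,a_{i-1})$ and define
$$Q_a(x^j)=\sum_{i=1}^D\|x^{j,a_{<i}}-e_{a_i}\|_2^2,\qquad\Psi_a(x^j)=\prod_{i=1}^D\psi_{a_i}(x^{j,a_{<i}}).$$
Both depend on the same $D$ blocks, which we call the blocks of $a$. The derivatives of $\Psi_a$ are bounded by $D^2R^{2C}\le\Lambda$.

For the last block $z$, take a prime $\ell=O(n^\alpha)$ with $\ell>\lceil1/\alpha\rceil n^\alpha$. Put $J=\ell^2$ and let $z\in[0,1]^J$. Give each voter a distinct polynomial over $\mathbb F_\ell$ of degree less than $\lceil1/\alpha\rceil$, and let $p_v\in\{0,1\}^J$ be the indicator of its graph. Two graphs share fewer than $\lceil1/\alpha\rceil$ points. So in any set of at most $n^\alpha$ voters, each has a *private coordinate*, where her vector is 1 and all the others are 0.

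The dimension is $M\le2LR^D+J=O(n^{\eta/2})$, which is at most $n^\eta$.

**Utilities.** Voter $v$ has utility $f_v=-G_1$, where
$$G_{L+1}=1+\frac{\|z-p_v\|_2^2}{4J},\qquad G_j=1+\frac{Q_{v^j}(x^j)}{\Lambda}+\mu\,\Psi_{v^j}(x^j)^2\,G_{j+1}^2 .$$
These functions are smooth and efficient. To verify C₂, we show by downward induction that on $[-1,2]^M$ each $G_j$ is convex, 1-Lipschitz and valued in $[1,2]$.

This is clear for $G_{L+1}$. For the inductive step, write $Q=Q_{v^j}$, $\Psi=\Psi_{v^j}$ and $G=G_{j+1}$. The value and the Lipschitz constant of $Q$ are at most $4RD\le\Lambda/25$. Hence $G_j\le1+1/25+4\mu\le2$, and its Lipschitz constant is at most $1/25+\mu(8\Lambda+4)\le1$.

For convexity, differentiate along a line. Let $h$ be the restriction of its direction to the blocks of $v^j$ in layer $j$. Then
$$(\Psi^2G^2)''=2(\Psi G'+2\Psi'G)^2-6(\Psi')^2G^2+2\Psi\Psi''G^2+2\Psi^2GG''\ge-32\Lambda^2\|h\|_\infty^2 .$$
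Since $Q''=2\|h\|_2^2$, we obtain $G_j''\ge(2\Lambda^{-1}-32\Lambda^{-2})\|h\|_\infty^2\ge0$.

**The amendment.** Let $x\in[0,1]^M$ be a point at which no block $x^{j,p}$ reveals a solution. We construct $y$ that all voters but one prefer by the required margin. Define
$$\gamma_{L+1}=\frac1{64Jn^{2\alpha}},\qquad\gamma_j=\frac{\gamma_{j+1}}{\Lambda^6(32R)^D}.$$

In layer $j$, define a type $a^j$ digit by digit through $a^j_i=i^*(x^{j,a^j_{<i}})$. Then $\Psi_{a^j}(x^j)=1$. For $i=1,\dots,D$, move the $i$th block of $a^j$ according to Lemma 3, with index $a^j_i$ and step
$$t_i=\mu\gamma_{j+1}(32R)^{i-D}.$$
The other blocks of the layer stay fixed.

Let $A$ be the set of voters with $\Psi_{v^j}(x^j)>0$ for all $j$. It contains $(a^1,\dots,a^L)$, and Lemma 2(b) gives $|A|\le(R^\alpha)^{LD}=n^\alpha$. Choose one private coordinate of $z$ for each member of $A$. On these $k=|A|$ coordinates, the vectors $p_v$ with $v\in A$ are the unit vectors. Apply Lemma 3 there, with $i^*$ a largest coordinate and $t=1/(4k)$. Let $v^*\in A$ be the voter corresponding to $i^*$. This completes the definition of $y$.

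**Every other voter gains.** Fix $v\ne v^*$ and put $\Delta_j=G_j(y)-G_j(x)$. We prove by downward induction that
$$\Psi_{v^{j'}}(x^{j'})>0\ \text{ for all }j'<j\quad\Longrightarrow\quad\Delta_j\le-\gamma_j.\tag{4}$$

For $j=L+1$, the hypothesis says that $v\in A$. Lemma 3 then gives $\Delta_{L+1}\le-1/(64Jk^2)\le-\gamma_{L+1}$.

For $j\le L$, with $Q,\Psi,G$ as above, we have the identity
$$\Delta_j=U+\mu\,\Psi(x)^2\big(G(x)+G(y)\big)\Delta_{j+1},\tag{5}$$
where
$$U=\frac{Q(y)-Q(x)}{\Lambda}+\mu\big(\Psi(y)^2-\Psi(x)^2\big)G(y)^2 .$$

*Case 1: $v^j\ne a^j$.* Let $i$ be the first position where they differ. Exactly the first $i$ blocks of $v^j$ have moved, so
$$Q(y)-Q(x)\le-\frac{t_i}{4R}+2\sum_{i'<i}t_{i'}\le-\frac{t_i}{8R},\qquad|\Psi(y)^2-\Psi(x)^2|\le2\Lambda t_i .$$
Therefore $U\le-t_i/(8R\Lambda)+8t_i/\Lambda^3\le-t_1/\Lambda^2\le-\gamma_j$. If $\Psi(x)=0$, the second term of (5) vanishes. Otherwise it is negative by induction.

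*Case 2: $v^j=a^j$.* Now $Q(y)-Q(x)\le4t_D$, so $U\le4t_D/\Lambda+8t_D/\Lambda^3\le t_D=\mu\gamma_{j+1}$. Since $\Psi(x)=1$, induction bounds the second term of (5) by $-2\mu\gamma_{j+1}$. Hence $\Delta_j\le-\mu\gamma_{j+1}\le-\gamma_j$.

This proves (4). Its hypothesis is empty for $j=1$, so every $v\ne v^*$ gains at least
$$\gamma_1=\gamma_{L+1}\,32^{-LD}\,n^{-1-12(C+1)/D}=\Omega(n^{-1-0.9\eta}),$$
which exceeds $n^{-1-\eta}$ for large $n$.

**The reduction.** Every valid output thus has a block that reveals a solution, which proves PPAD-hardness. Each utility query, and the final decoding, can be simulated with $\mathrm{poly}(\nu)$ graph queries. Since $n=\mathrm{poly}(\nu)$, the number of utility queries must be at least $2^\nu/\mathrm{poly}(\nu)=2^{n^{\Omega(1)}}$. ∎

### A.4 Proofs of the Propositions and the Corollary

**Proof of Proposition 1.** For each voter $i$, let $y_i(x)$ maximize
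$$\min_{v\ne i}\,[f_v(y)-f_v(x)]-\|y-x\|_2^2$$
over $y\in\mathcal X$. The objective is 2-strongly concave in $y$ and $(2M+1)$-Lipschitz in $x$. So $y_i(x)$ can be approximated by convex programming, and $\|y_i(x)-y_i(x')\|_2^2\le(2M+1)\|x-x'\|_\infty$. Let $H(x)=\frac1n\sum_iy_i(x)$. Finding $x$ with $\|H(x)-x\|_\infty\le\varepsilon^2/(4Mn)$ is then in PPAD.

Suppose some $y$ gives more than $\varepsilon$ to every voter except $i$. The point $x+\frac{\varepsilon}{2M}(y-x)$ has objective value above $\varepsilon^2/(4M)$. Hence every $v\ne i$ gains more than this amount at $y_i(x)$. Also, for every $j$, no voter other than $j$ loses at $y_j(x)$.

By Carathéodory's theorem, the average of the $y_j(x)$ with $j\ne i$ is a convex combination of at most $M+1$ of them. Since $n\ge M+3$, some voter $v$ differs from $i$ and from all of those indices. Concavity gives $f_v(H(x))>f_v(x)+\varepsilon^2/(4Mn)$. This contradicts the Lipschitz bound. ∎

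**Proof of Proposition 2.** Repeat Section A.3 with $\alpha=1/2$, $D=1$ and $L=R^{\lceil1/\eta\rceil}$. Omit $z$, and set $G_{L+1}=1$ and $\gamma_{L+1}=1$. Then $M=LR$ and $L\ge M^{1-\eta}$. The verification of C₂ does not depend on $L$.

For every $v\notin A$, statement (4) is vacuous at $j=L+1$, and the inductive step is unchanged. These voters all gain at least $\gamma_1=2^{-O(L\log R)}>2^{-M}$. The remaining voters form a fraction at most $R^{-L/2}<2^{-M^{1-\eta}}$. So every stable point has a block that reveals a solution. ∎

**Proof of Corollary 1.** Part 1 follows from Theorem 1 and Markov's inequality. For part 2, choose $\eta<1/a$ with $a(1+\eta)<b$. Add irrelevant coordinates to the instances of Theorem 2 until $M=\lfloor n^{1/a}/2\rfloor$. For large $n$ we then have $\delta>1/n$ and $\varepsilon\le n^{-1-\eta}$. Every $(\varepsilon,\delta)$-stable point therefore solves the problem of Theorem 2. ∎

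### A.5 Proofs of Lemmas

**Proof of Lemma 1.** Let $\theta=1/200$, $\beta=\theta^2/8$ and $c=\theta/8$, and take the code $E$ from Section A.1. Discard isolated vertices and cycles of length at most 3, which can be recognized locally. For a remaining vertex $u$, let $S(u)$ and $P(u)$ be its successor and predecessor. Set $S(u)=u$ at a sink and $P(u)=u$ at a source.

Fix a smooth $\chi$ that vanishes on $(-\infty,\theta]$ and satisfies $\max(0,t-2\theta)\le\chi(t)\le\max(0,t)$. Define
$$a_u=\frac{\langle x,E(u)\rangle}N,\qquad b_u=\chi(a_u),\qquad w_u=\chi\Big(b_u-\sum_{u'}b_{u'}\Big),\qquad\rho=\sum_uw_u,$$
where $u'$ ranges over the vertices that are neither equal nor adjacent to $u$. If $w_u>0$, then $b_u>b_{u'}$ for all such $u'$. Since there are no triangles, the support $W$ of $w$ is empty, a vertex, or an edge.

Fix a smooth partition of unity $\phi_0,\dots,\phi_3$ on the line. Its members vanish outside $(-\infty,0.2)$, $(0.1,0.3)$, $(0.2,0.4)$ and $(0.3,\infty)$, respectively. Let $\hat w=w/\rho$, and let $S\hat w$ and $P\hat w$ be the images of this distribution under $S$ and $P$. Put
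$$\pi=\phi_0(\rho)e_o+\phi_1(\rho)P\hat w+\phi_2(\rho)\hat w+\phi_3(\rho)S\hat w,\qquad\tau(x)=\sum_u\pi_uE(u).$$
Here $\pi$ is a probability vector, and $\hat w$ is used only when $\rho>0.1$.

*Part A: regularity and decoding.* Suppose $k$ vertices have $a_u\ge\theta$. Cauchy–Schwarz gives $\theta k\le2\sqrt{k+\beta k^2}$, so $k\le8/\theta^2$. All other vertices have $b_u=w_u=0$ near $x$. Locally, $\pi$ is therefore one of finitely many fixed smooth functions of boundedly many $a_u\in[-2,2]$, and it has bounded support. Each $a_u$ is linear and 1-Lipschitz in $\mathcal L^\infty$. This bounds the derivatives of $\tau$ by an absolute constant.

The vector $x$ is the average of $2\,\mathrm{sign}(x-t\mathbf 1)$ over $t\in[-2,2]$. List decoding these at most $N+1$ sign vectors finds every $u$ with $a_u\ge\theta/2$. Thus $\tau$ is efficient. Moreover, $x$ reveals a solution whenever some solution has $a_u\ge\theta$, and a close approximation of $x$ suffices to find it.

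*Part B: the gap.* Suppose that $x$ reveals no solution, so that $W$ contains none. Suppose also that fewer than $cN$ coordinates have $|x_j-\tau_j(x)|\ge c$. Then $\|x-\tau(x)\|_1\le4cN$, and
$$|a_u-\pi_u|\le4c+\beta\le\theta\qquad\text{for all }u .$$
So $b$ vanishes outside the support of $\pi$, and $W\subseteq\operatorname{supp}\pi$. Also $\pi_u-3\theta\le b_u\le\pi_u+\theta$.

We use one estimate twice. Suppose $\pi$ is supported on three consecutive vertices, numbered 1, 2, 3 in either direction, with $\pi_3\le1/4$. Then $w_2\ge\pi_2-5\theta$ and $w_1\ge\pi_1-\pi_3-6\theta$, so
$$\rho\ge1-2\pi_3-11\theta>0.4.\tag{6}$$
The same conclusion holds if $\pi$ is supported on a vertex or an edge. There are three cases.

- *$\rho\le0.2$.* Here $W\subseteq\{o\}\cup P(W)$. If $W\not\subseteq\{o\}$, the last vertex of $W$ is neither $o$ nor in $P(W)$, which is impossible. So $W\subseteq\{o\}$ and $\pi=e_o$. This contradicts (6).
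- *$0.2<\rho<0.4$.* Here $\pi$ equals $(1-\lambda)\hat w+\lambda S\hat w$ or $(1-\lambda)\hat w+\lambda P\hat w$ for some $\lambda\in[0,1]$. It is supported on at most three consecutive vertices. If there are three, the end masses are $(1-\lambda)p$ and $\lambda(1-p)$ for some $p\in[0,1]$. Their product is at most $1/16$, so one is at most $1/4$. This contradicts (6).
- *$\rho\ge0.4$.* Here $\emptyset\ne W\subseteq S(W)$. But the first vertex of $W$ is not in $S(W)$, because $W$ contains no sink and there are no short cycles.

Each case is contradictory. ∎

**Proof of Lemma 2.** Let $R=2^b$ with $b=\lceil(2/\alpha)\log_2(2N)\rceil$, and call the elements of $[R]$ *colors*. Use the extractor with error $c/4$, truncating its output to $[N]\times\{+,-\}$. Each of its $K=O(\log R)$ seeds assigns a *label* $(j,\pm)$ to every color. For any set of at least $R^\alpha$ colors, some seed leaves fewer than $cN$ labels unused by that set.

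The *soft maximum with error $\epsilon$* of at most $R$ numbers $s_i$ is $\frac{\epsilon}{\ln R}\ln\sum_i\exp(s_i\ln R/\epsilon)$. It lies between their maximum and their maximum plus $\epsilon$. Its first derivative is bounded by 1 and its second by $\ln R/\epsilon$.

Set $\omega_k=(c/20)^{k-1}/(16R)$. Begin with scores $s=\xi$, and perform the following round for $k=1,\dots,K$, using the labels of seed $k$.

1. Let $m_{j,\pm}$ be the soft maximum, with error $c\omega_k/2$, of the scores with label $(j,\pm)$.
2. Put $\tilde x_j=(m_{j,+}-m_{j,-})/\omega_k$. If either label has no colors, put $\tilde x_j=0$.
3. Obtain $x_j\in[-2,2]$ from $\tilde x_j$ by a smooth cutoff that is the identity on $[-3/2,3/2]$ and has bounded derivatives.
4. For each $j$, subtract $\omega_k\tau_j(x)$ from every score with label $(j,+)$.

At the end, let $m$ be the soft maximum of all scores, with error $\omega_{K+1}$. Define
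$$\psi_i(\xi)=\zeta\big((m-s_i)/\omega_{K+1}\big),$$
where $\zeta:\mathbb R\to[0,1]$ is smooth, equal to 1 on $(-\infty,1]$ and equal to 0 on $[2,\infty)$.

*Regularity.* In round $k$, the factors $1/\omega_k$ and $\omega_k$ cancel. By Lemma 1, the first derivative of the round is thus bounded by an absolute constant $C_0\ge1$. Its second derivative is $O(\log R/\omega_k)$. By the chain rule, the composition of all rounds has derivatives bounded by $O(KC_0^{2K}\log R/\omega_K)$. Because $K=O(\log R)$, this bound and $1/\omega_{K+1}$ are polynomial in $R$, with exponents depending only on $\alpha$. So $\psi$ has derivatives bounded by some $R^C$, and it is efficient.

*Property (a).* Let $i^*$ have the highest final score. Then $\psi_{i^*}(\xi)=1$. No score changes by more than $2\omega_1$ in total, so $\xi_{i^*}\ge\max_i\xi_i-4\omega_1=\max_i\xi_i-1/(4R)$.

*Property (b).* Suppose that $\xi$ reveals no solution, so that none of the $K$ inputs to $\tau$ does. Fix a round $k$. At least $cN$ indices $j$ satisfy $|x_j-\tau_j(x)|\ge c$. They also satisfy $|\tilde x_j-\tau_j(x)|\ge c$, because the cutoff acts only when $|\tilde x_j|>3/2$.

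Take such a $j$ for which both labels have colors. After the round, their soft maxima differ by at least $c\omega_k$. So every color with the lower label trails the top score by at least $c\omega_k/2=10\omega_{k+1}$. Later rounds reduce this deficit by at most $4\omega_{k+1}$, and all these colors end with $\psi_i=0$. If instead one of the two labels has no colors, it is already unused.

The support of $\psi(\xi)$ therefore leaves at least $cN$ labels unused under every seed. By the extractor property, it has fewer than $R^\alpha$ elements. ∎

**Proof of Lemma 3.** If $\xi_{i^*}\ge1/(4k)$, lower that coordinate by $t$. For $i\ne i^*$, the squared distance changes by $-2t\xi_{i^*}+t^2\le-t/(4k)$. For $i=i^*$, the change is larger by $2t$.

Otherwise every coordinate is below $1/(2k)$, and we raise all of them by $t$. Each squared distance changes by $2t\sum_i\xi_i+kt^2-2t\le-3t/4$. ∎
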